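\documentclass[12pt]{article}
\usepackage{amsfonts,amsmath,amssymb,amsthm,times}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem*{definition}{Definition}

\newcommand{\Pb}{\mathbf{P}}
\newcommand{\Eb}{\mathbf{E}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Gc}{\mathcal{G}}
\newcommand{\ARL}{\mathrm{ARL}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\Exp}{\mathrm{Exponential}}
\newcommand{\La}{\Lambda}
\newcommand{\vae}{\varepsilon}
\newcommand{\oP}{o_{\Pb}}

\begin{document}

\title{\large\bf EXPONENTIAL AND NON-EXPONENTIAL LIMITS OF THE SHIRYAEV--ROBERTS
TIME TO FALSE ALARM FOR A CLASS OF STATIONARY MODELS}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine when the time to false alarm of the Shiryaev--Roberts procedure is
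asymptotically exponential, in a class of dependent models that need not be Markov or
monotone. The pre-change observations are stationary and ergodic, while the post-change
observations may be nonstationary. We assume that, with and without a change, the joint law
of past and future is absolutely continuous with respect to the product of its marginals, and
that the ratio of the stopped statistic to the threshold is uniformly integrable. Under these
assumptions, exponentiality holds for most large thresholds if and only if the average
detection delay is negligible relative to the mean time to false alarm. If the post-change
log-likelihood ratio grows like $\kappa\log n$, then it holds for $\kappa>1$ and fails for
$\kappa<1$. For a signal of size $c/\sqrt n$ in Gaussian white noise we identify the limit
law for every $c\ge0$. It is exponential when $c\ge\sqrt2$, and it is the law of a first
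passage time of a Gaussian multiplicative chaos when $c<\sqrt2$.
\end{abstract}

\section{Introduction}\label{s:intro}

Change detection procedures are usually calibrated by their average run length (ARL) to false
alarm. This single number describes the risk of a false alarm well if the run length is nearly
exponential. Pollak and Tartakovsky (2009) established exponentiality for the exit times of
stochastically monotone Harris-recurrent Markov processes that have stationary and
quasi-stationary distributions. Their theorem applies to the CUSUM and Shiryaev--Roberts
procedures for i.i.d.\ data. Related results are due to Khan (1995), Yakir (1995, 1998),
Siegmund and Venkatraman (1995) and Polunchenko (2017). For hidden Markov models, Fuh (2004)
studied the operating characteristics of a Shiryaev--Roberts rule through a Markov chain
representation.

In general the run length can be far from exponential (Mei, 2008). Polunchenko and
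Tartakovsky (2012) and Pergamenchtchikov and Tartakovsky (2018) give this lack of a guarantee
as the reason for replacing the ARL by other criteria in non-i.i.d.\ models. The limit theorems
just cited supply sufficient conditions, and they do not show where exponentiality ends.
The standard tool for dependent data is to cut time into nearly independent blocks
(cf.\ Abadi and Saussol, 2011). It does not settle the matter, because a likelihood ratio may
remember the entire past. Indeed, we shall see that exponentiality can fail even when the
pre-change data are i.i.d.\ normal.

In this paper we give a necessary and sufficient condition for the Shiryaev--Roberts
procedure. We work under three assumptions: stationarity and ergodicity before the change, an
absolute continuity condition on past and future that involves no mixing rate, and uniform
integrability of the overshoot. Under these assumptions, the run length is asymptotically
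exponential for most thresholds exactly when the change can be detected with a delay that is
small relative to the ARL. Here ``most'' means all but a vanishing fraction of $[A,2A]$, and an
example shows that this restriction is needed. We then show that the boundary lies where the
likelihood ratio grows linearly in the number of post-change observations, up to a factor
$n^{o(1)}$. Finally, we compute the limit laws on both sides of the boundary, and on it, for a
Gaussian signal that fades like $c/\sqrt n$. This is the regime of logarithmic information that
the theory of Liang, Tartakovsky and Veeravalli (2023) excludes. To our knowledge the necessity,
the location of the boundary and the non-exponential limits are new.

Several ideas are borrowed. Yakir (1995) obtained exponentiality from the martingale structure
of the statistic. Lemma~\ref{le2} adapts the merging argument of Blackwell and Dubins (1962).
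The use of ergodicity in place of a mixing rate is in the spirit of Zweim\"uller (2022). Delay
of smaller order than the ARL is also the notion of detectability that Ramdas (2026)
characterizes for composite i.i.d.\ models. The facts on multiplicative chaos that we quote are
due to Kahane (1985), Kahane and Peyri\`ere (1976) and Shamov (2016).

Section~\ref{s:results} contains the three theorems and Section~\ref{s:proof} their proofs.
The conditions are discussed in Section~\ref{s:remarks}. Section~\ref{s:examples} treats hidden
Markov models, a procedure with no quasi-stationary distribution, exceptional thresholds, and
the simulations of Pollak and Tartakovsky.

\section{Main Results}\label{s:results}

Let $(Y_n)_{n\in\mathbb Z}$ be the coordinate process on a product of copies of a Polish space,
and let $T$ be the shift, $Y_n\circ T=Y_{n+1}$. We call $(Y_j)_{j\le0}$ the \emph{past} and
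$(Y_j)_{j\ge1}$ the \emph{future}. Put $\Gc_n=\sigma(Y_j:j\le n)$ and
$\Fc_n=\sigma(Y_1,\dots,Y_n)$. Only $Y_1,Y_2,\dots$ are observed.

Write $\Pb$ for the law of the process when there is no change, and $\Pb_0$ for its law when the
change occurs just after time $0$. We suppose that $\Pb_0=\Pb$ on $\Gc_0$ and that
$\Pb_0\ll\Pb$ on each $\Gc_n$. A change just after time $k$ corresponds to the measure $\Pb_k$
under which $(Y_{k+n})_{n\in\mathbb Z}$ has law $\Pb_0$. An unknown post-change parameter is
handled by taking $\Pb_0$ to be a mixture. For $0\le k\le n$ let
\[
L_{k,n}=\frac{d\Pb_k}{d\Pb}\Big|_{\Fc_n},\qquad
\La_{k,n}=\frac{d\Pb_k}{d\Pb}\Big|_{\Gc_n},\qquad \La_n=\La_{0,n}.
\]
The Shiryaev--Roberts statistic and its stopping time are
\[
R_n=\sum_{k=0}^{n-1}L_{k,n},\qquad N_A=\min\{n\ge1:R_n>A\}.
\]
Our conditions are as follows.

\medskip
\textbf{C1.} $\Pb$ is stationary and ergodic.

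\textbf{C2.} Under each of $\Pb$ and $\Pb_0$, the joint law of the past and the future is
absolutely continuous with respect to the product of its two marginals.

\textbf{C3.} $\displaystyle\lim_{y\to\infty}\limsup_{A\to\infty}
A^{-1}\Eb[R_{N_A};\,N_A<\infty,\ R_{N_A}>yA]=0$.
\medskip

Let $\ARL(A)=\Eb N_A$, which is finite by Lemma~\ref{le1} below. The integral average delay to
detection and the distance from exponentiality are
\[
D(A)=\frac{\sum_{k\ge0}\Eb_k(N_A-k)^+}{\ARL(A)},\qquad
\Delta(A)=\sup_{t\ge0}\big|\Pb\{N_A>t\,\ARL(A)\}-e^{-t}\big| .
\]
The ratio $R_n/n$ is the density on $\Fc_n$ of $\bar\Pb_n=n^{-1}\sum_{k<n}\Pb_k$ with respect to
$\Pb$. Hence the smallest sum of error probabilities in testing $\Pb$ against $\bar\Pb_n$ from
$Y_1,\dots,Y_n$ is $e_n=\Eb\min(1,R_n/n)$.

\begin{definition}
The change is \emph{detectable} if $e_n\to0$, that is, if $R_n/n\to0$ in $\Pb$-probability.
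A sequence of thresholds $A_j\to\infty$ is \emph{regular} if $\ARL(A_j')/\ARL(A_j)\to1$ whenever
$A_j'/A_j\to1$.
\end{definition}

\begin{theorem}\label{th1}
Under C1--C3, the following statements are equivalent.

\textbf{(a)} $\displaystyle\frac1A\int_A^{2A}\Delta(x)\,dx\to0$ as $A\to\infty$.

\textbf{(b)} The change is detectable.

\textbf{(c)} $D(A)/\ARL(A)\to0$ as $A\to\infty$.

\noindent When they hold, $\Delta(A_j)\to0$ along every regular sequence.
\end{theorem}

The next theorem says how much information these statements require.

\begin{theorem}\label{th2}
Assume C1--C3.

\textbf{(i)} If $\La_n/n\to\infty$ in $\Pb_0$-probability, then (a) holds.

\textbf{(ii)} If (a) holds, then $\La_n/n^{1-\vae}\to\infty$ in $\Pb_0$-probability for every
$\vae>0$.

\noindent In particular, if $\log\La_n/\log n\to\kappa\in[0,\infty]$ in $\Pb_0$-probability,
then (a) holds for $\kappa>1$ and fails for $\kappa<1$.
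\end{theorem}

To describe what can happen below the boundary, let $W$ be a standard Brownian motion. For
$0\le c<\sqrt2$ and $t>0$, let $\rho_c(t)$ be the total mass of the Gaussian multiplicative
chaos written formally as
\[
\rho_c(t)=\int_0^t\exp\big\{X_t(s)-\tfrac12\Eb X_t(s)^2\big\}\,ds,\qquad
X_t(s)=c\int_s^t\frac{dW_u}{\sqrt{u-s}} .
\]
Its existence, and the existence of a version continuous in $t$ with $\rho_c(0)=0$, are shown in
the course of the proof. Put $\tau_c=\inf\{t:\rho_c(t)\ge1\}$.

\begin{theorem}\label{th3}
Let the $Y_j$ be independent normal variables of unit variance. Let their means be $0$ under
$\Pb$, and let $Y_j$ have mean $\theta_j\ge0$ under $\Pb_0$ for $j\ge1$, where
$\sqrt j\,\theta_j\to c\in[0,\infty)$. Then C1--C3 hold and $\ARL(A)\sim A$. Moreover, under
$\Pb$ and as $A\to\infty$:

\textbf{(i)} If $c\ge\sqrt2$, then $N_A/A$ converges in law to $\Exp(1)$.

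\textbf{(ii)} If $c<\sqrt2$, then $N_A/A$ converges in law to $\tau_c$. We have $\tau_0=1$, and
for $0<c<\sqrt2$,
\[
\Eb\tau_c=1,\qquad \Var\,\tau_c=1-2\,\Eb\int_0^{\tau_c}\rho_c(t)\,dt\in(0,1).
\]
\end{theorem}

The reason for Theorem~\ref{th1} can be seen informally. After time $m$, the terms of the
statistic with $k<m$ add up to a nonnegative martingale that starts at $R_m$. If $R_m\ll A$,
these terms never matter again, and the procedure in effect starts afresh. If $R_m$ is comparable
to $A$, they act as a head start, and the procedure ages. As $m$ is typically of order $A$, the
question is whether $R_m/m$ is small. As for Theorem~\ref{th2}, a change that is detectable on
every time scale can be located one binary digit at a time. Locating it among $n$ positions takes
$\log n$ units of information.

\section{Proof}\label{s:proof}

Conditions C1--C3 are in force in Lemmas \ref{le1}--\ref{le4}. For $j\ge m$ we split the
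statistic as $R_j=H^m_j+R^m_j$, where
\[
H^m_j=\sum_{k<m}L_{k,j},\qquad R^m_j=\sum_{m\le k<j}L_{k,j}.
\]
Under $\Pb$, both $H^m_j$ and $R^m_j-(j-m)$ are martingales in $j\ge m$, and $H^m_m=R_m$. In
particular, $R_n-n$ is a martingale. Put $S_n=\max_{j\le n}R_j$ and
$S^m_n=\max_{m\le j\le m+n}R^m_j$. Then
\begin{equation}\label{sandwich}
S_m\vee S^m_n\ \le\ S_{m+n}\ \le\ (S_m\vee S^m_n)+\sup_{j\ge m}H^m_j .
\end{equation}

\begin{lemma}\label{le1}
We have $\Pb\{S_n>x\}\le n/x$. There is $K<\infty$ such that $A\le\ARL(A)=\Eb R_{N_A}\le KA$ for
all large $A$, and
\begin{equation}\label{UI}
\lim_{t\to\infty}\limsup_{A\to\infty}A^{-1}\Eb(N_A-tA)^+=0 .
\end{equation}
\end{lemma}

\begin{proof}
The first claim is Doob's inequality. Write $N=N_A$. By C3, for large $A$,
\[
\Eb(N\wedge n)=\Eb R_{N\wedge n}\le A+\Eb[R_N;N<\infty]\le KA .
\]
So $N$ is finite, and $\Eb N=\Eb R_N$ by dominated convergence. Consequently
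$\Eb(N-n)^+=\Eb[R_N-R_n;N>n]\le\Eb[R_N;N>n]$. Since $\Pb\{N>tA\}\le K/t$, condition C3 gives
\eqref{UI}.
\end{proof}

The second lemma shows that the unobserved past has a negligible effect on the whole array of
likelihood ratios. This includes the rare times at which the array is large.

\begin{lemma}\label{le2}
Let $\epsilon_n=\max_{j\le n}\sum_{k<j}|L_{k,j}-\La_{k,j}|$. Then $\epsilon_n/n\to0$ in
$\Pb$-probability.
\end{lemma}

\begin{proof}
Let $\Pi$ be the product of the $\Pb$-laws of the past and the future. Put $h=d\Pb/d\Pi$ and
$Z_n=\Eb_\Pi[h\mid\Gc_n]$. With $\Pb$-probability one, every $Z_n$ is positive and
$Z_n\to h\in(0,\infty)$.

Let $\tilde\Pb_k$ be the measure that agrees with $\Pb$ on $\Gc_k$ and under which the
conditional law of $(Y_j)_{j>k}$ given $\Gc_k$ is $\Pb_k(\,\cdot\mid\Fc_k)$. For $j\ge k$, the
densities of $\Pb_k$ and $\tilde\Pb_k$ with respect to $\Pi$ on $\Gc_j$ are $\La_{k,j}Z_j$ and
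$L_{k,j}Z_k$ respectively. Let $\delta_k$ be the total variation norm of $\Pb_k-\tilde\Pb_k$, and
let $h_0$ be the density of $\Pb_0$ with respect to the product of its marginals. Shifting by
$k$, we see that $\delta_k$ is the $L^1$ distance, under that product measure, between $h_0$ and
its conditional expectation given $(Y_j)_{j>-k}$. By martingale convergence, $\delta_k\to0$.

The process
\[
\Xi_j=\sum_{k<j}|\La_{k,j}Z_j-L_{k,j}Z_k|
\]
is a $\Pi$-submartingale with mean at most $\sum_{k<j}\delta_k=o(j)$. By Doob's inequality,
$n^{-1}\max_{j\le n}\Xi_j\to0$ in $\Pi$-probability. The same holds in $\Pb$-probability because
$\Pb\ll\Pi$. For any fixed $r$,
\[
\epsilon_n\le\frac{\max_{j\le n}\Xi_j}{\inf_jZ_j}
+\sum_{k<r}\sup_{j>k}L_{k,j}\Big|\frac{Z_k}{Z_j}-1\Big|
+S_n\sup_{j>k\ge r}\Big|\frac{Z_k}{Z_j}-1\Big| .
\]
The first term is $\oP(n)$. The second is $\Pb$-a.s.\ finite and does not depend on $n$. In the
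third, $S_n/n$ is tight and the supremum tends to zero a.s.\ as $r\to\infty$.
\end{proof}

\begin{lemma}\label{le3}
Let $U$ be a function of the past and $V$ a function of the future, with $|U|,|V|\le1$. Put
$\bar V_r=r^{-1}\sum_{i<r}V\circ T^i$. Then $\Cov(U,\bar V_r)\to0$ as $r\to\infty$, uniformly in
$U$ and $V$.
\end{lemma}

\begin{proof}
Approximate $h$ to within $\vae$ in $L^1(\Pi)$ by a finite sum $\sum_lu_lv_l$, where the $u_l$ are
bounded functions of the past and the $v_l$ are bounded functions of the future. The covariance
equals $\Eb_\Pi[hU(\bar V_r-\Eb V)]$. By stationarity, its absolute value is at most
\[
2\vae+\sum_l\|u_l\|_\infty\,\big|\Eb[v_l(\bar V_r-\Eb V)]\big|
\le2\vae+\sum_l\|u_l\|_\infty\,\Eb\Big|\frac1r\sum_{i<r}v_l\circ T^{-i}-\Eb v_l\Big| .
\]
The last sum tends to zero by the ergodic theorem.
\end{proof}

\begin{lemma}\label{le4}
Let $M\to\infty$ along a sequence, and let $m,n=O(M)$ be nonnegative integers depending on $M$.
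Then:

(i) $S^m_n=S_n\circ T^m+\oP(M)$.

(ii) For fixed $i\ge0$, both $S_{n+i}$ and $S_n\circ T^i$ equal $S_n+\oP(M)$.

(iii) $\Cov\big(f(S_m/M),g(S^m_n/M)\big)\to0$ for all bounded Lipschitz functions $f$ and $g$.
\end{lemma}

\begin{proof}
Since $\La_{k,j}\circ T^m=\La_{k+m,j+m}$, we have
$|S^m_n-S_n\circ T^m|\le\epsilon_{m+n}+\epsilon_n\circ T^m$. So (i) follows from
Lemma~\ref{le2}.

By (i) and \eqref{sandwich} with $m=i$, we have $S_n\circ T^i=S_{n+i}+\oP(M)\ge S_n+\oP(M)$. The
difference $\arctan(S_n\circ T^i/M)-\arctan(S_n/M)$ has mean zero, and its negative part tends to
zero in $L^1$. Hence it tends to zero in $L^1$, and tightness gives (ii).

For (iii), take $|f|,|g|\le1$ and put $U=f(S_m/M)\circ T^{-m}$ and $V=g(S_n/M)$. By (i), the
covariance in question is $\Cov(U,V)+o(1)$. By (ii), $\Eb|V-\bar V_r|\to0$ for every fixed $r$.
Now apply Lemma~\ref{le3}.
\end{proof}

Every sequence $M\to\infty$ has a subsequence along which $S_{\lfloor tM\rfloor}/M$ converges in
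law for each rational $t>0$. Denote the limiting distribution function by $F_t$, and call $a>0$
\emph{good} if every $F_t$ is continuous at $a$. All but countably many $a$ are good. For good $a$
and rational $t$,
\begin{equation}\label{survival}
\Pb\{N_{aM}>tM\}\to F_t(a).
\end{equation}
If $m=\lfloor sM\rfloor$ and $n=\lfloor tM\rfloor$ with $s,t$ rational, then Lemma~\ref{le4} gives,
for good $a$,
\begin{equation}\label{twolimits}
\Pb\{S_{m+n}\le aM\}\to F_{s+t}(a),\qquad
\Pb\{S_m\vee S^m_n\le aM\}\to F_s(a)F_t(a).
\end{equation}

\begin{proof}[Proof of Theorem \ref{th1}: (b) implies (a)]
Work along a subsequence as above. The maximal inequality gives
$\Pb\{\sup_jH^m_j>x\mid\Fc_m\}\le R_m/x$, so (b) implies $\sup_jH^m_j=\oP(M)$. By \eqref{sandwich}
and \eqref{twolimits}, $F_{s+t}=F_sF_t$. Thus $F_t(a)=e^{-\lambda(a)t}$ with $\lambda$
nonincreasing. By Lemma~\ref{le1}, $0<\lambda(a)<\infty$ for $a>0$. For good $a$, it follows from
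\eqref{survival} and \eqref{UI} that $N_{aM}/M$ has an exponential limit with rate $\lambda(a)$
and that
\begin{equation}\label{arl}
\ARL(aM)/M\to1/\lambda(a).
\end{equation}
Therefore $\Delta(aM)\to0$ for good $a$, and $\int_1^2\Delta(aM)\,da\to0$ by bounded convergence.
The original sequence was arbitrary, so (a) holds.

Now let $M$ run through a subsequence of a regular sequence. If $\lambda$ had a jump at $1$, we
could let good values of $a$ approach $1$ slowly from either side in \eqref{arl}, and this would
contradict regularity. So $a=1$ is good and $\Delta(M)\to0$. This proves the last assertion of the
theorem.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th1}: (a) implies (b)]
It suffices to show that every sequence of integers $M\to\infty$ has a subsequence along which
$R_M/M\to0$ in probability. By (a), we may choose the subsequence so that the $F_t$ exist and
$\Delta(aM)\to0$ for almost every $a>0$. Let $\mathcal A$ be the set of good $a$ with this
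property. For $a\in\mathcal A$, \eqref{survival} gives $F_t(a)=\lim\exp\{-tM/\ARL(aM)\}$, and so
$F_{1+t}(a)=F_1(a)F_t(a)$. Put
\[
N(a)=N_{aM},\qquad N'(a)=\min\{j>M:R^M_j>aM\}.
\]

\emph{Step 1: deleting the head start hardly delays the alarm.} Let $a\in\mathcal A$ and
$n=\lfloor tM\rfloor$ with $t$ rational. By \eqref{sandwich} and \eqref{twolimits},
\[
\Pb\{M<N(a)\le M+n<N'(a)\}=\Pb\{S_M\vee S^M_n\le aM<S_{M+n}\}\to0 .
\]
Apply this with $t=\delta,2\delta,\dots$ for a rational $\delta>0$, and use the tightness of
$N(a)/M$. We obtain
\begin{equation}\label{nodelay}
\Pb\{M<N(a),\ N'(a)>N(a)+\delta M+1\}\to0 .
\end{equation}

\emph{Step 2: at the alarm, the new terms alone nearly reach the threshold.} Fix $\eta>0$ and let
\[
q_M(a)=\Pb\{M<N(a),\ R^M_{N(a)}\le(a-\eta)M\}.
\]
On this event $N'(a)>N(a)$. By Doob's inequality, the conditional probability given $\Fc_{N(a)}$
that $N'(a)\le N(a)+\delta M+1$ is at most $(a-\eta+\delta+1/M)/a$ there. For $\delta<\eta$ this
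is bounded away from $1$. Hence \eqref{nodelay} yields $q_M(a)\to0$ for all $a\in\mathcal A$.

\emph{Step 3: at the alarm, the old terms are negligible.} Fix $b\in\mathcal A$ and $B>b$. Consider
the event
\[
E=\{M<N(b),\ H^M_{N(b)}\ge2\eta M,\ R_{N(b)}\le BM\},
\]
and write $x=R_{N(b)}/M$. On $E$ we have $R^M_{N(b)}\le(x-2\eta)M$. If $x\le b+\eta$, the event
defining $q_M(b)$ occurs. If $x>b+\eta$, then $N(a)=N(b)$ for every $a\in(x-\eta,x)\subset(b,B)$,
and the event defining $q_M(a)$ occurs for all these $a$. By Fubini's theorem and bounded
convergence,
\[
\Pb(E)\le q_M(b)+\frac1\eta\int_b^Bq_M(a)\,da\to0 .
\]
Here $\eta$ and $B$ are arbitrary, and $H^M_{N(b)}\le R_{N(b)}$. So C3 gives
$\Eb[H^M_{N(b)};N(b)>M]=o(M)$.

\emph{Step 4: conclusion.} On $\{N(b)>M\}$, the martingale $H^M$ stopped at $N(b)$ is dominated by
the integrable variable $R_{N(b)}$. Therefore
\[
\Eb[R_M;N(b)>M]=\Eb[H^M_{N(b)};N(b)>M]=o(M).
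\]
Since $\Pb\{N(b)\le M\}\le1/b$, we get $\limsup e_M\le1/b$. Let $b\to\infty$ in $\mathcal A$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th1}: (b) is equivalent to (c)]
We have $\Eb_k(N_A-k)^+=\sum_{n\ge k}\Eb[L_{k,n};N_A>n]$, and so
\begin{equation}\label{delay}
\ARL(A)\,D(A)=\sum_{n\ge0}\Eb[1+R_n;\,N_A>n].
\end{equation}
By Lemma~\ref{le1}, (c) says that $\sum_n\Eb[R_n;N_A>n]=o(A^2)$. This sum is at most
\[
\sum_{n\le tA}\Eb\min(R_n,A)+A\,\Eb(N_A-tA)^+ .
\]
Under (b) the first term is $o(A^2)$ for each $t$, and (c) follows from \eqref{UI}.

Conversely, assume (c). Fix $b>0$ and $\delta\in(0,1)$, and take $A=bM$. There is an integer
$n\in[(1-\delta)M,M]$ with $\Eb[R_n;N_A>n]=o(M)$. Then $\Eb[R_M;N_A>n]\le\delta M+o(M)$, while
$\Pb\{N_A\le n\}\le1/b$. So $\limsup e_M\le\delta+1/b$, which gives (b).
\end{proof}

\begin{proof}[Proof of Theorem \ref{th2}]
Let $R_n^*=\sum_{k<n}\La_{k,n}$, so that $R_n^*/n$ is the density of $\bar\Pb_n$ on $\Gc_n$. The
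law of $\La_{k,n}$ under $\Pb_k$ is that of $\La_{n-k}$ under $\Pb_0$.

(i) For each $B>0$,
\[
\Eb[R_n^*/n;\,R_n^*\le Bn]=\bar\Pb_n\{R_n^*\le Bn\}\le\frac1n\sum_{j=1}^n\Pb_0\{\La_j\le Bn\}\to0 .
\]
Also $\Pb\{R_n^*>Bn\}\le1/B$. Hence $R_n^*/n\to0$ in $\Pb$-probability, and Lemma~\ref{le2} gives
(b).

(ii) By Theorem~\ref{th1}, $e_n\to0$. Let $n=2^J$, let $\nu$ be uniform on $\{0,\dots,n-1\}$, and,
given $\nu$, let the data have law $\Pb_\nu$. The posterior probability of $\nu=k$ given $\Gc_n$ is
$\La_{k,n}/R_n^*$. So the conditional entropy of $\nu$ given $\Gc_n$ is the mean of the nonnegative
variable $\log(R_n^*/\La_{\nu,n})$.

Suppose that the leading binary digits of $\nu$ are known, and that they place $\nu$ in
$[b,b+2\ell)$. The next digit says whether $\nu<b+\ell$. The block $(Y_{b+1},\dots,Y_{b+\ell})$ has
law $\bar\Pb_\ell$ if $\nu<b+\ell$, and it has law $\Pb$ otherwise. So this digit can be guessed
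with error probability $e_\ell/2$. Let $h_2$ be the binary entropy function. By Fano's inequality
and the chain rule, the conditional entropy of $\nu$ is at most
\[
\sum_{i<J}h_2(e_{2^i}/2)=o(J).
\]
Thus $\La_{\nu,n}\ge n^{-\vae}R_n^*$ with probability tending to one. Moreover,
$\bar\Pb_n\{R_n^*\le n^{1-\vae}\}\le n^{-\vae}$. It follows that
$\Pb_0\{\La_j>n^{1-2\vae}\}\to1$ for some choice of $j=j(n)\le n$. Finally, for $n\le n'<2n$,
\[
\Pb_0\{\La_{n'}\le n^{-\vae}\La_j\}=\Eb[\La_{n'};\,\La_{n'}\le n^{-\vae}\La_j]\le n^{-\vae}.
\]
So $\La_{n'}>n^{1-3\vae}$ with $\Pb_0$-probability tending to one, uniformly in these $n'$. Since
$\vae$ is arbitrary, (ii) follows.
\end{proof}

For Theorem~\ref{th3} we quote four facts. Given a centered Gaussian vector
$X=(X_0,\dots,X_{n-1})$, write $Z(X)=n^{-1}\sum_k\exp\{X_k-\frac12\Var X_k\}$.

\smallskip
\textbf{G1} (Kahane, 1985). If $\Cov(X_k,X_l)\le\Cov(X'_k,X'_l)$ for all $k,l$, then $Z(X)$ is
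smaller than $Z(X')$ in the convex order.

\textbf{G2} (Kahane, 1985; cf.\ Shamov, 2016, Section 3.4). Let $\gamma^2<2$ and $C<\infty$. As $n$
and $X$ vary subject to $\Cov(X_k,X_l)\le\gamma^2\log\frac{n}{1+|k-l|}+C$, the variables $Z(X)$ are
uniformly integrable. (This is G1 combined with the uniform integrability of the subcritical chaos
martingale on an interval.)

\textbf{G3} (Kahane and Peyri\`ere, 1976). In a dyadic multiplicative cascade with mean-one weights
$\xi$ such that $\Eb\,\xi\log\xi\ge\log2$, the total mass $m_d$ at depth $d$ tends to zero a.s.

\textbf{G4} (Shamov, 2016, Theorem 25). Let $s\mapsto f^M_s$ be step functions from $[0,t]$ to
$L^2[0,t]$ such that the variables
\[
I_M=\int_0^t\exp\Big\{\int f^M_s\,dW-\tfrac12\|f^M_s\|^2\Big\}\,ds
\]
are uniformly integrable. Let $\mathsf F$ be a bounded operator on $L^2[0,t]$. Suppose that
$s\mapsto\langle f^M_s,g\rangle$ converges in measure to $\mathsf Fg$ for each $g\in L^2[0,t]$, and
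that $\langle f^M_s,f^M_{s'}\rangle$ converges in measure to the kernel of $\mathsf F\mathsf F^*$.
Then the multiplicative chaos over the field $\mathsf F(dW)$ exists, and $I_M$ converges in $L^1$
to its total mass.

\begin{proof}[Proof of Theorem \ref{th3}]
Conditions C1 and C2 are immediate. We have $R_n/n=Z(X)$ with
$X_k=\sum_{j=1}^{n-k}\theta_jY_{k+j}$. For $k\le l$,
\[
\Gamma(k,l):=\Cov(X_k,X_l)=\sum_{j=1}^{n-l}\theta_j\theta_{j+l-k}.
\]

\emph{The overshoot.} Let $J=\lceil(\log A)^4\rceil$ and
$\beta=\sup_{j>J}\theta_j=O((\log A)^{-2})$. Let $B_i$ be the sum of those terms $L_{k,i}$ of $R_i$
for which $i-k\le J$. It depends only on the last $J$ observations, and
\[
\Eb B_i^2\le b:=J^2\exp\Big\{\sum_{j\le J}\theta_j^2\Big\}=(\log A)^{O(1)} .
\]
Put $\sigma=N_A\wedge n$ and $x=\Eb\sigma=\Eb R_\sigma$. Since $R_{\sigma-1}\le A$, we have
$R_\sigma\le B_\sigma+Ae^{\beta|Y_\sigma|}$. By independence,
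\[
\Eb B_\sigma^2\le\sum_{i\ge1}\Eb B_i^2\;\Pb\{\sigma>i-J\}\le b(x+J),\qquad
\Eb e^{|Y_\sigma|}\le x\,\Eb e^{|Y_1|}\le3x .
\]
So $x\le\sqrt{b(x+J)}+A(3x)^\beta$ by Jensen's inequality. For fixed $\vae>0$ and large $A$, this
inequality fails on $[(1+\vae)A,(1+\vae)A+1]$. As $n$ grows, $x$ increases from $1$ in steps of
size at most $1$, so it stays below $(1+\vae)A$. Hence $N_A$ is finite, and
$\Eb R_{N_A}\le(1+\vae)A$ by Fatou's lemma. Since $R_{N_A}>A$, we conclude that $R_{N_A}/A\to1$ in
$L^1$. Thus C3 holds, $\ARL(A)\sim A$, and every sequence of thresholds tending to infinity is
regular.

\emph{The case $c>\sqrt2$.} Under $\Pb_0$, $\log\La_n$ is normal with variance
$v_n\sim c^2\log n$ and mean $v_n/2$. Theorems \ref{th2}(i) and \ref{th1} apply.

\emph{The case $c=\sqrt2$.} We verify (b). Fix $\delta\in(0,1)$ and an integer $d$. Let $n'$ be the
largest multiple of $2^d$ not exceeding $(1-\delta)n$, and bisect $\{0,\dots,n'-1\}$ successively
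$d$ times. Suppose that $k\le l$ lie in the same block of generation $i\le d$, so that
$l-k\le n2^{-i}$ and $n-l\ge\delta n$. For all large $n$,
\[
\Gamma(k,l)\ge(2-o(1))\sum_{n2^{-i}<j\le\delta n}\frac1{j+n2^{-i}}\ge2i\log2-C_\delta,
\qquad C_\delta=2\log\frac2\delta+1 .
\]
So $\Gamma+C_\delta$ dominates the covariance of the depth-$d$ cascade whose log-weights are normal
with variance $2\log2$. These weights satisfy $\Eb\,\xi\log\xi=\log2$. Add one independent
$N(0,C_\delta)$ variable to all the $X_k$, and apply G1 to the concave function $\sqrt x$:
\[
e^{-C_\delta/8}\,\Eb\Big(\frac1{n'}\sum_{k<n'}L_{k,n}\Big)^{1/2}\le\Eb\sqrt{m_d}\,.
\]
The right side tends to zero as $d\to\infty$, by G3 and $\Eb m_d=1$. The remaining terms of $R_n/n$
have mean at most $\delta+o(1)$. Hence $\limsup e_n\le\delta$, and (b) follows.

\emph{The case $c<\sqrt2$.} Take $M=A$ and realize the data as
$Y_j=\sqrt M\,(W_{j/M}-W_{(j-1)/M})$. Fix $t>0$ and put $n=\lfloor tM\rfloor$. For
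$k\le sM<k+1$, let $f^M_s(u)=\sqrt M\,\theta_{j-k}$ when $j-1<uM\le j$ and $k<j\le n$, and let
$f^M_s(u)=0$ otherwise. Then $I_M=R_n/M+O(1/M)$.

Choose $\gamma\in(c,\sqrt2)$. Since $\theta_j\le\gamma/\sqrt j$ for large $j$,
\[
\Gamma(k,l)\le C+\gamma^2\sum_{j\le n}\frac1{\sqrt{j(j+l-k)}}
\le\gamma^2\log\frac n{1+l-k}+C' .
\]
So the $I_M$ are uniformly integrable by G2. Furthermore, $0\le f^M_s(u)\le C|u-s|^{-1/2}$, and
$f^M_s(u)\to c(u-s)^{-1/2}\mathbf 1_{\{u>s\}}$ for $u\ne s$, $u<t$. By dominated convergence, the
other hypotheses of G4 hold with $\mathsf Fg(s)=c\int_s^t(u-s)^{-1/2}g(u)\,du$. Therefore
$R_{\lfloor tM\rfloor}/M\to\rho_c(t)$ in $L^1$.

The martingale property passes to the limit. So $\rho_c(t)-t$ is a martingale in the Brownian
filtration, and it has a continuous version. Doob's inequality, applied to the difference of the two
martingales, gives
\begin{equation}\label{uniform}
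\max_{j\le tM}|R_j/M-\rho_c(j/M)|\to0\quad\text{in probability.}
\end{equation}
Let $\tau(a)$ be the time at which $\rho_c$ first reaches $a$. Optional stopping gives
$\Eb\tau(a)=a$, so $\Eb[\tau(1+\vae)-\tau(1-\vae)]=2\vae$. Together with \eqref{uniform}, this shows
that $N_A/A\to\tau_c$ in probability. For $c=0$ we have $\rho_0(t)=t$ and $\tau_0=1$.

On $\{\tau_c>t\}$, the conditional mean of $\tau_c-t$ given $(W_u)_{u\le t}$ is $1-\rho_c(t)$.
Integration over $t$ yields $\frac12\Eb\tau_c^2=1-\Eb\int_0^{\tau_c}\rho_c(t)\,dt$, which is the
variance formula. The integral is positive because $\rho_c$ is continuous and reaches $1$. If the
variance were zero, the same conditional identity would give $\rho_c(t)=t$ for $t<1$. But for $c>0$,
with $\Phi$ the standard normal distribution function,
\[
\Eb[\rho_c(t);W_t>0]=\lim_M\Eb[I_M;W_t>0]=\int_0^t\Phi\Big(2c\sqrt{1-s/t}\Big)\,ds>\frac t2 .
\]
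So the variance is positive.
\end{proof}

\section{Remarks}\label{s:remarks}

1. Condition C2 is automatic when past and future are independent. More generally, it holds for
each of the two measures as soon as the conditional laws of the future given the past are dominated
by one $\sigma$-finite measure. This covers Markov chains of finite order with transition densities,
and hidden Markov models whose hidden chain has transition densities. No filter stability is
required.

2. A persistent change is detectable. Let $u_1,u_2,\dots$ be functions of finitely many
observations, bounded by $1$. Suppose that, $\Pb_0$-a.s., the time averages of every $u_i$ converge,
and for at least one $i$ the limit differs from $\Eb u_i$. Consider
$\sum_i2^{-i}|\bar u_{i,n}-\Eb u_i|$, where $\bar u_{i,n}$ is the average of $u_i$ over
$Y_1,\dots,Y_n$ (terms that need more than $n$ observations are omitted). By C1, this statistic
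tends to zero under $\Pb$. Under $\bar\Pb_n$ it converges in law to a strictly positive variable.
Hence $e_n\to0$.

3. The proof that (b) implies (a) uses C3 only through \eqref{UI}, and it applies without change to
the CUSUM statistic $\max_{k<n}L_{k,n}$. So, under C1 and C2, detectability implies (a) for the CUSUM
stopping time whenever that time satisfies \eqref{UI}. We claim no converse for CUSUM.

4. The condition in Theorem~\ref{th2}(i) is not necessary. If $\theta_j^2=2/j$ in
Theorem~\ref{th3}, the limit is exponential, although $\log(\La_n/n)$ is normal under $\Pb_0$ with
bounded mean. For every $c>0$ the measures $\Pb_0$ and $\Pb$ in that theorem are mutually singular.
The transition at $\sqrt2$ is therefore caused by not knowing the time of the change.

5. Pollak and Tartakovsky (2009) also obtain convergence of moment generating functions. We do not
prove this under C1--C3, and we give no rate of convergence.

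\section{Examples and Applications}\label{s:examples}

\subsection{Example 1: Hidden Markov Models}

We first give a way to check C3 and regularity. Put $V_n=R_n/(1+R_{n-1})$, so that
$\Eb[V_n\mid\Fc_{n-1}]=1$. Then $V_n=q_n(Y_n)/p_n(Y_n)$, where $p_n$ is the predictive density of
$Y_n$ under $\Pb$ and $q_n$ is a convex combination of its predictive densities under
$\Pb_0,\dots,\Pb_{n-1}$. Let $Q_n(I)=\Eb[V_n\mathbf 1_{\{\log V_n\in I\}}\mid\Fc_{n-1}]$.

\begin{lemma}\label{le5}
(i) If the $V_n$ are bounded by a constant, then C3 holds.

(ii) Suppose that a.s., for all $n$, $y$ and $\eta>0$,
\[
Q_n((y,\infty))\le G(y),\qquad Q_n([y,y+\eta])\le\omega(\eta).
\]
Here $G$ and $\omega$ are deterministic, $G\le1$ is nonincreasing and integrable on $(0,\infty)$, and
$\omega(0+)=0$. Then C3 holds, and every sequence of thresholds tending to infinity is regular.
\end{lemma}

\begin{proof}
Part (i) follows from $R_{N_A}\le(1+A)V_{N_A}$. For (ii), choose $\eta_0$ with
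$\omega(2\eta_0)\le1/2$. There is $c_0>0$ such that
\[
e^{-zv}-e^{-z}+ze^{-z}(v-1)\ge2c_0\,v\,\mathbf 1_{\{|\log v|>\eta_0\}}
\qquad(1\le z\le e,\ v\ge0).
\]
For $x>0$, the function $\varphi(r)=x(1-e^{-r/x})$ is concave with $0\le\varphi'\le1$. Hence
\[
\Eb[\varphi(R_i)\mid\Fc_{i-1}]\le\varphi(R_{i-1})+1-c_0x\,\mathbf 1_{\{x\le1+R_{i-1}<ex\}} .
\]
Let $N=N_A$ with $A\ge1$, and let $\sigma=N\wedge n$. Summing, we find that the expected number of
$i\le\sigma$ with $x\le1+R_{i-1}<ex$ is at most $\Eb\sigma/(c_0x)$. For an interval
$I\subset(0,\infty)$,
\[
\Eb\big[R_N;\,N\le n,\ \log(R_N/A)\in I\big]
=\Eb\sum_{i\le\sigma}(1+R_{i-1})\,Q_i\Big(I+\log\frac A{1+R_{i-1}}\Big).
\]
Group the terms according to the values $x=Ae^{-j}$, $j\ge0$. The right side is then at most
$(e/c_0)\,\Eb\sigma$ times
\[
\sum_{j\ge0}G(y+j-1)\quad\text{if }I=(y,\infty),\qquad
\sum_{j\ge0}\min\{\omega(\eta),G(j-1)\}\quad\text{if }I=(0,\eta].
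\]
These sums tend to zero as $y\to\infty$ and $\eta\to0$ respectively. For a large fixed $y$ we get
$\Eb\sigma=\Eb R_\sigma\le e^yA+\frac12\Eb\sigma$, so $\ARL(A)\le2e^yA$. The first bound now gives C3.
The second shows that $\Pb\{R_N\le e^\eta A\}\to0$ as $\eta\to0$, uniformly in $A$. Outside this
event, $N_{A'}=N_A$ for all $A'\in[A,e^\eta A]$. Regularity follows from \eqref{UI}, whose proof
used only C3 and the martingale property.
\end{proof}

Let the pre-change data come from a stationary hidden Markov model with a finite irreducible hidden
chain. Let the post-change data come from any other hidden Markov model with finitely many states,
whose initial state may depend on the last pre-change state. Suppose that all emission densities are
normal, and that none is common to the two models. Conditions C1 and C2 hold (see Remark 1).

The pair $(p_n,q_n)$ lies in a fixed compact family of pairs $(p,q)$ of normal mixtures. Distinct
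normal densities are linearly independent, so each ratio $q/p$ is analytic and nonconstant. The law
of $\log(q/p)$ under $q$ therefore has no atoms, and compactness supplies $\omega$. The bound
$\log(q(y)/p(y))\le C(1+y^2)$ supplies $G$. Linear independence also gives a bounded function whose
integral is $0$ against each pre-change emission density and $1$ against each post-change one. So the
change is detectable by Remark 2. We conclude that $N_A/\ARL(A)$ converges in law to $\Exp(1)$ as
$A\to\infty$, with no exceptional thresholds.

If instead the alphabet is finite and $\Pb\{Y_1=y\mid\Gc_0\}\ge\delta>0$ for all $y$, then
$V_n\le1/\delta$. In that case C3 holds whatever the post-change law may be.

\subsection{Example 2: A Procedure with No Quasi-Stationary Distribution}

Let the pre-change data be fair coin tosses. After the change, let them be Bernoulli$(p)$, with $p$
drawn once from the uniform distribution. If $Y_{k+1},\dots,Y_{k+j}$ contain $s$ ones, then
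\[
L_{k,k+j}=\frac{2^j}{(j+1)\binom js}\ge\frac1{\sqrt{j+1}} .
\]
Hence $R_n\ge2\sqrt n-3$, and $N_A$ is bounded by a constant of order $A^2$. The statistic has
neither a stationary nor a quasi-stationary distribution. Nevertheless, C1--C3 hold, and the change
is detectable by Remark 2. So the time to false alarm is asymptotically exponential in the sense of
(a).

\subsection{Example 3: Exceptional Thresholds}

Start again with a fair coin. After the change, let the coin stay fair for $J$ more tosses and then
show only ones, where $J$ is independent of the tosses and $\Pb_0\{J\ge j\}=(1+j)^{-1/2}$.
Conditions C1--C3 and (b) hold as in Example 2. If $r_n$ is the length of the run of ones that ends
$Y_1,\dots,Y_n$, then
\[
R_n=\sum_{j=1}^n\frac1{\sqrt{1+j}}+\sum_{i=1}^{r_n}2^i\Big(1-\frac1{\sqrt{n-i+2}}\Big).
\]
Take $A=2^{r+1}$ and $n\sim tA$ with $t>0$. For large $r$, a run shorter than $r$ gives no alarm and
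a run of length $r+1$ always gives one. For $r_n=r$,
\[
R_n-A=\sqrt A\,\big(2\sqrt t-1/\sqrt t+o(1)\big),
\]
which is positive for $t>1/2$ and negative for $t<1/2$. By the classical Poisson limit for head
runs, runs reach the lengths $r$ and $r+1$ at rates $1$ and $1/2$ on the time scale $A$. So along
powers of two, $N_A/A$ has a limit law with hazard rate $1/2$ before time $1/2$ and hazard rate $1$
afterwards. Thus (a) cannot be strengthened to $\Delta(A)\to0$ under C1--C3 alone.

\subsection{An Application to the Standard Deviation of the Run Length}

Pollak and Tartakovsky (2009) simulated i.i.d.\ exponential observations whose mean changes from $1$
to $1+q$. They found the standard deviation of $N_A$ to be close to its mean, and their figures put
it slightly below. This gap is an exact form of the link between (a) and (c).

In their model the one-step likelihood ratio has a Pareto law. For $A\ge1/q$, it follows that
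$\Eb[R_{N_A}\mid\Fc_n]=\mu:=(1+q)A$ on $\{N_A>n\}$. This recovers the known formula $\ARL(A)=\mu$,
and it gives $\Eb[N_A-n\mid\Fc_n]=\mu-R_n$ on that event. Summing over $n$ and using \eqref{delay},
we obtain
\[
\Var\,N_A=\mu^2+\mu-2\mu\,D(A).
\]
So the detection delay can be read off from a simulation in which no change ever occurs. For $q=3$
and $A=5$ they report a mean of $20.00$ and a standard deviation of $18.34$, which corresponds to
$D(5)\approx2.1$.

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Abadi, M. and Saussol, B. (2011). Hitting and returning to rare events for all alpha-mixing
processes. \emph{Stochastic Process. Appl.} 121, 314--323.

Blackwell, D. and Dubins, L. (1962). Merging of opinions with increasing information.
\emph{Ann. Math. Statist.} 33, 882--886.

Fuh, C.-D. (2004). Asymptotic operating characteristics of an optimal change point detection in
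hidden Markov models. \emph{Ann. Statist.} 32, 2305--2339.

Kahane, J.-P. (1985). Sur le chaos multiplicatif. \emph{Ann. Sci. Math. Qu\'ebec} 9, 105--150.

Kahane, J.-P. and Peyri\`ere, J. (1976). Sur certaines martingales de Benoit Mandelbrot.
\emph{Adv. Math.} 22, 131--145.

Khan, R. A. (1995). Detecting changes in probabilities of a multi-component process.
\emph{Sequential Anal.} 14, 375--388.

Liang, Y., Tartakovsky, A. G. and Veeravalli, V. V. (2023). Quickest change detection with
non-stationary post-change observations. \emph{IEEE Trans. Inform. Theory} 69; arXiv:2110.01581.

Mei, Y. (2008). Is average run length to false alarm always an informative criterion?
\emph{Sequential Anal.} 27, 354--376.

Pergamenchtchikov, S. and Tartakovsky, A. G. (2018). Asymptotically optimal pointwise and minimax
quickest change-point detection for dependent data. \emph{Stat. Inference Stoch. Process.} 21,
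217--259.

Pollak, M. and Tartakovsky, A. G. (2009). Asymptotic exponentiality of the distribution of first exit
times for a class of Markov processes with applications to quickest change detection.
\emph{Theory Probab. Appl.} 53, 430--442; arXiv:math/0609780.

Polunchenko, A. S. (2017). Asymptotic exponentiality of the first exit time of the Shiryaev--Roberts
diffusion with constant positive drift. arXiv:1702.08900.

Polunchenko, A. S. and Tartakovsky, A. G. (2012). State-of-the-art in sequential change-point
detection. \emph{Methodol. Comput. Appl. Probab.} 14, 649--684.

Ramdas, A. (2026). A complete characterization of sequential testability and change detectability in
i.i.d.\ models. arXiv:2609.05752.

Shamov, A. (2016). On Gaussian multiplicative chaos. \emph{J. Funct. Anal.} 270, 3224--3261.

Siegmund, D. and Venkatraman, E. S. (1995). Using the generalized likelihood ratio statistic for
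sequential detection of a change-point. \emph{Ann. Statist.} 23, 255--271.

Yakir, B. (1995). A note on the run length to false alarm of a change-point detection policy.
\emph{Ann. Statist.} 23, 272--281.

Yakir, B. (1998). On the average run length to false alarm in surveillance problems which possess an
invariance structure. \emph{Ann. Statist.} 26, 1198--1214.

Zweim\"uller, R. (2022). Hitting times and positions in rare events. \emph{Ann. H. Lebesgue} 5;
arXiv:1810.10381.

\endgroup
\end{document}
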